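# Selecting the Spectral Risk Criterion Is Minimax Optimal for General Return Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Yuan (2026) showed how to select, under elliptical returns, the spectral risk measure whose empirical minimizer has the smallest covariance. Their comparison is confined to spectral-risk estimators and requires all criteria to have the same population minimizer. We remove both restrictions. An investor accepts any portfolio that is optimal for some measure in a given family, and an estimator is judged by its squared distance from the set of such portfolios. Suppose there are $N$ assets and $T$ observations, with $T^{1/4}\ll N\ll T/\log T$. At every return distribution satisfying moment and curvature conditions, the scaled local minimax risk over all estimators is asymptotic to the smallest trace of a spectral-risk covariance matrix. A model-free selection rule attains this risk to any prescribed accuracy, and the exponent $1/4$ is sharp. For elliptical returns and fixed $N$, the formula holds up to one degree of freedom. In that case, every asymptotically linear estimator that improves on the optimal spectral covariance in some direction has unbounded local risk.

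## 1. Introduction

When several convex criteria are acceptable for a decision problem, it is natural to use the one whose empirical minimizer is least noisy. This choice is optimal among the criteria by construction. Whether it is optimal among all ways of using the data is a different question. One could average several minimizers, give some of them negative weights, or abandon convexity. If the criteria have different population minimizers, it is not even clear how such procedures should be compared. This paper addresses both issues for portfolios defined by spectral risk measures.

Zhou and Yuan (2026) studied criterion selection for a fixed number of assets with normal scale-mixture returns. In that model every spectral measure $m$ gives the same population portfolio, and its empirical minimizer has asymptotic covariance
$$\Sigma_m=\Sigma_{\rm common}+I(m;c)\,\Sigma_\perp .$$
They characterized the measure minimizing $I(m;c)$ and showed that it can be learned at no first-order cost. They explicitly make no claim of semiparametric efficiency, and they leave non-elliptical returns and a growing number of assets open. Within the elliptical model, estimators that exploit its symmetry, such as that of Tyler (1987), can indeed be more precise. Those gains depend on the model being correct.

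We consider a decision problem that is meaningful without a model. The investor specifies a family $\mathcal M$ of acceptable spectral measures. The *efficient set* consists of the portfolios that are optimal for at least one of them, and the loss is the tracking-error variance to the nearest such portfolio. When $\mathcal M$ is the full class of Zhou and Yuan, the task is to find a portfolio whose conditional value-at-risk (CVaR) cannot be reduced at all admissible levels simultaneously. Under ellipticity the efficient set is a single point, and the loss is the usual weight error. We obtain three results.

First, we determine the local minimax risk for general returns:
$$\text{local minimax risk over all estimators}\ \sim\ \frac1T\min_{m\in\mathcal M}\operatorname{tr}\Sigma_m .$$
This holds whenever $N^4/T\to\infty$ and $N\log N/T\to0$. It requires neither ellipticity nor a common minimizer, and moments of any order above two suffice. To attain the bound, one chooses the criterion whose portfolios, fitted on disjoint subsamples, track each other most closely.

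Second, we show that the threshold $T^{1/4}$ is sharp. An error that moves a portfolio along the efficient set costs nothing, because the result is optimal for another acceptable criterion. Since the family is infinite-dimensional, this freedom might absorb all sampling error. It does so for some regular distributions when $N\ll T^{1/4}$. When $N\gg T^{1/4}$, it absorbs a vanishing fraction for every regular distribution.

Third, we return to elliptical returns with fixed $N$. The optimal spectral rule is locally minimax up to one degree of freedom. Its covariance is also the exact Loewner lower bound for asymptotically linear estimators with finite local risk. Thus the requirement that $m$ be nonnegative, which makes the criterion convex, also reflects a limit on what the data can reveal.

Optimal selection within a class of convex losses has been studied in regression by Feng et al. (2024); see also Zou and Yuan (2008) on combining quantile losses. For one prescribed objective in fixed dimension, optimality theory goes back to Hájek (1972) and has been developed for stochastic optimization by Duchi and Ruan (2021), Lam (2021), and Yang and Yuan (2026). Wegel et al. (2025) obtain minimax rates for Pareto-optimal points with prescribed trade-off weights. Here the estimator may choose its own point, and we identify the exact constant. Efficient sets are studied by Dybvig and Ross (1982), and tests of membership by Post (2003).

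Our lower bound compares a posterior distribution with a Gaussian through the logarithmic Sobolev inequality. The use of that inequality for Bayesian lower bounds is due to Aras et al. (2019), who extend Efroimovich (1979). We combine it with a dimension-free entropy bound for the efficient set, derived from Carl's (1997) theorem on convex hulls. The upper bound uses a convexity argument in the style of Pollard (1991).

Section 2 formulates the problem, and Section 3 develops the general theory. Section 4 gives the minimax theorem and its sharp range. Section 5 treats elliptical returns with fixed $N$, and Section 6 concludes. Proofs are in the appendices.

## 2. Spectral Risk Measures and the Efficient Set

### 2.1 Population and Empirical Portfolios

Fix $u\in(0,1/2)$ and put $\mathcal A=[u,1-u]$. Let $\mathcal M$ be a fixed, nonempty, weakly closed subset of $\mathscr P(\mathcal A)$, the probability measures on $\mathcal A$. For returns $r\in\mathbb R^N$ with law $Q$, the spectral risk (Acerbi, 2002) of a portfolio $w$ is
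$$\rho_m(w,Q)=\int \operatorname{CVaR}_\alpha(-w^\top r)\,dm(\alpha).$$
The associated spectral density is $\varphi_m(v)=\int_{\alpha\le v}(1-\alpha)^{-1}dm(\alpha)$. The distance $\mathsf d(m,m')=\|\varphi_m-\varphi_{m'}\|_{L^2[0,1]}$ metrizes weak convergence on $\mathscr P(\mathcal A)$.

Write $Qf=\mathbb E_Qf(r)$. A portfolio is feasible under $Q$ if
$$b^\top w=1,\qquad (Qr)^\top w=\mu_0 .$$
In the original coordinates, $b$ is the vector of ones. Let $w_m(Q)$ denote any feasible minimizer of $\rho_m(\cdot,Q)$. The efficient set $\mathcal E(Q)$ is the set of all such minimizers as $m$ ranges over $\mathcal M$. Given $T$ independent observations with empirical law $\widehat Q$, put $\widehat w_m=w_m(\widehat Q)$, defined arbitrarily if no minimizer exists.

For $\mathcal M=\mathscr P(\mathcal A)$, a feasible $w$ belongs to $\mathcal E(Q)$ exactly when no feasible portfolio has strictly smaller CVaR at every level in $\mathcal A$. One direction is immediate. For the other, consider the continuous functions on $\mathcal A$ that strictly exceed $\alpha\mapsto\operatorname{CVaR}_\alpha(-w'^\top r)-\operatorname{CVaR}_\alpha(-w^\top r)$ for some feasible $w'$. They form an open, convex, upward-closed set that omits zero. A normalized separating functional is a probability measure $m$ for which $w$ is optimal. Comparison of CVaR at all levels is equivalent to second-order stochastic dominance (Ogryczak and Ruszczyński, 2002).

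### 2.2 Local Minimax Risk

Let $P=P_T$ be a reference distribution with mean $\mu$, and let $N=N_T\ge3$. We use coordinates in which $\operatorname{Cov}_P(r)=I$, so that $|w-w'|^2$ is a tracking-error variance. Our procedures are equivariant and do not need to know these coordinates. Set
$$\varepsilon=\sqrt{N/T},\qquad L=\{b,\mu\}^\perp,$$
and let $\Pi$ be the orthogonal projection onto $L$.

Fix $p\in(2,4]$. For large $B$, define
$$\mathcal N_B=\Big\{Q:\ \chi^2(Q\|P)\le B\varepsilon^2,\ \ \sup_{|v|=1}Q|v^\top r|^p\le B\Big\},$$
$$\mathcal R_B(\widehat w)=\sup_{Q\in\mathcal N_B}\mathbb E_Q\big[\{T\operatorname{dist}^2(\widehat w,\mathcal E(Q))\}\wedge BN\big],\qquad \mathcal R_B^*=\inf_{\widehat w}\mathcal R_B(\widehat w).$$
The infimum is over all estimators, including those that know $P$. As in classical local minimax theory, $T\to\infty$ first and then $B\to\infty$.

### 2.3 Regularity Conditions

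For a vector-valued function $f$, write $\|f\|_q=\sup_{|v|=1}\|v^\top f\|_{L^q(P)}$. Throughout, $C$ denotes a constant and $\omega$ a bounded function with $\omega(\delta)\to0$ as $\delta\downarrow0$. Neither depends on $T$, and both may change between occurrences.

**Assumption 1.** We have $\|r\|_p\le C$ and $|\mu_0|\le C$, and the singular values of $[\,b\ \ \mu\,]$ lie in $[1/C,C]$.

Write $w_m=w_m(P)$. Let $q_\alpha(w)$ be the $\alpha$-quantile of $-w^\top r$ under $P$, and define
$$\Gamma(w,x)=P(-w^\top r-x)_+ .$$

**Assumption 2.** For every $m\in\mathcal M$ and $\alpha\in\mathcal A$, the function $\Gamma$ is twice differentiable on the ball of radius $1/C$ around $(w_m,q_\alpha(w_m))$. On that ball, its Hessian has operator norm at most $C$ and modulus of continuity $\omega$, and $v^\top\nabla^2\Gamma\,v\ge|v|^2/C$ for $v\in L\times\mathbb R$.

Assumption 2 is a dimension-free counterpart of the smoothness and curvature conditions of Zhou and Yuan. It allows skewness, regime switching, and any number of non-Gaussian factors.

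**Proposition 2.1.** *Let $r=M+\lambda z$, where $M$, $\lambda>0$ and $z\sim\mathsf N(0,I)$ are independent. Suppose $\|M\|_p\le C$, the law of $\lambda$ is fixed with $\mathbb E[\lambda^p+1/\lambda]<\infty$, and $b,\mu,\mu_0$ satisfy the bounds in Assumption 1. Then Assumptions 1 and 2 hold after standardization.*

## 3. General Asymptotic Theory

### 3.1 Influence Functions in Growing Dimension

Write $\rho_m(w)=\rho_m(w,P)$, and write $\rho_\alpha$ when $m$ is the point mass at $\alpha$. By Rockafellar and Uryasev (2000), $\rho_\alpha(w)=\min_x\{x+\Gamma(w,x)/(1-\alpha)\}$. On a ball of fixed radius around $w_m$, the implicit function theorem gives
$$\nabla\rho_\alpha=\frac{\Gamma_w}{1-\alpha},\qquad \nabla^2\rho_\alpha=\frac{\Gamma_{ww}-\Gamma_{wx}\Gamma_{xw}/\Gamma_{xx}}{1-\alpha},\tag{1}$$
with the right sides evaluated at $(w,q_\alpha(w))$.

At $w=w_m$, put $\beta_\alpha=\Gamma_{wx}/\Gamma_{xx}$ and $Y_\alpha=-w_m^\top r-q_\alpha(w_m)$. Let $H_m=\nabla^2\rho_m(w_m)$, and let $H_m^+$ be the pseudoinverse of $\Pi H_m\Pi$. Define the multiplier $\eta_m$ by $\nabla\rho_m(w_m)+\eta_m\mu\in\operatorname{span}(b)$. Let $\gamma\in L^\perp$ satisfy $b^\top\gamma=0$ and $\mu^\top\gamma=1$. The score and influence function are
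$$S_m=\eta_m r-\int\frac{(r-\beta_\alpha)\mathbf 1\{Y_\alpha>0\}}{1-\alpha}\,dm(\alpha),$$
$$\psi_m=-H_m^+(S_m-PS_m)-(I-H_m^+H_m)\gamma\,w_m^\top(r-\mu).\tag{2}$$
Then $\Sigma_m=\operatorname{Cov}_P(\psi_m)$ is the covariance that Zhou and Yuan obtained for fixed $N$. Define
$$V_*=\min_{m\in\mathcal M}\operatorname{tr}\Sigma_m .$$

**Proposition 3.1.** *Under Assumptions 1 and 2, each $w_m$ is unique, and*
$$|w_m-w_{m'}|\le C\,\mathsf d(m,m'),\qquad \|\psi_m\|_p\le C,\qquad \|\psi_m-\psi_{m'}\|_2\le\omega(\mathsf d(m,m')).$$
*Moreover, $N/C\le V_*\le CN$.*

**Theorem 3.2 (Linear expansion).** *Suppose Assumptions 1 and 2 hold and $N\log N=o(T)$. Fix $B$. Uniformly over $Q\in\mathcal N_B$, $m\in\mathcal M$, and the choice of minimizers:*

*(a) $w_m(Q)=w_m+Q\psi_m+o(\varepsilon)$;*

*(b) $\widehat w_m=w_m+\widehat Q\psi_m+o_p(\varepsilon)$ under sampling from $Q$.*

In (b), uniformity refers to the probability bounds for each $m$.

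### 3.2 A Lower Bound for a Family of Targets

The next theorem is not specific to portfolios. It applies whenever the statistician may estimate any member of a family of smooth functionals. Let $\mathsf{Cover}(S,\delta)$ be the number of balls of radius $\delta$ needed to cover $S$.

**Theorem 3.3.** *Let $N\to\infty$ and $N/T\to0$. For each $T$, let $P$ be a distribution, $\{w_m\}$ a family of vectors in $\mathbb R^N$, $\{\psi_m\}$ a family of centered $\mathbb R^N$-valued functions, and $\mathcal E(\cdot)$ a set-valued target. Put $V_*=\inf_m\operatorname{tr}\operatorname{Cov}_P(\psi_m)$ and*
$$\mathcal Q_B=\{Q:\ dQ/dP\le3,\ \chi^2(Q\|P)\le B\varepsilon^2\}.$$
*Suppose that, for all fixed $\delta,B>0$:*

*(i) $\|\psi_m\|_p\le C$, and the $\delta$-covering number of $\{\psi_m\}$ in $\|\cdot\|_2$ is bounded in $T$;*

*(ii) uniformly over $Q\in\mathcal Q_B$, every point of $\mathcal E(Q)$ is within $o(\varepsilon)$ of the set $\{w_m+Q\psi_m\}_m$;*

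*(iii) $\log\mathsf{Cover}(\{w_m\},\delta\varepsilon)=o(N)$.*

*Then for every $\delta>0$ there is a $B$ such that*
$$\inf_{\widehat w}\ \sup_{Q\in\mathcal Q_B}\ Q^{T}\big(T\operatorname{dist}^2(\widehat w,\mathcal E(Q))\ge V_*-\delta N\big)\longrightarrow1 .$$

The estimator does not have to name its target. The nearest member of the family is selected afterwards, with knowledge of $Q$. Even so, the problem is as hard as estimating the easiest single member.

### 3.3 The Size of the Efficient Set

Condition (iii) is controlled by a bound that does not involve the number of assets.

**Proposition 3.4.** *Under Assumptions 1 and 2, for all $\delta\in(0,1)$,*
$$\log\mathsf{Cover}(\mathcal E(P),\delta)\le C\delta^{-2/3}.$$

At resolution $\varepsilon$, the entropy is therefore $O((T/N)^{1/3})$. This bound is $o(N)$ precisely when $N\gg T^{1/4}$.

## 4. Minimax Estimation Risk under General Returns

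### 4.1 Learning the Criterion without a Model

Fix an integer $J$ and a finite $1/J$-net $\mathcal M_J$ of $(\mathcal M,\mathsf d)$.

1. Form three disjoint blocks of $\lfloor T/3\rfloor$ observations.
2. For each $m\in\mathcal M_J$, let $D_m$ be the difference between the empirical $m$-optimal portfolios on the first two blocks.
3. Choose $\widehat m$ to minimize the sample variance of $D_m^\top r$ on the third block.
4. Return $\widehat w^{(J)}=\widehat w_{\widehat m}$, computed from the full sample.

The rule estimates neither a density nor a radial distribution. Selection by stability across subsamples has precedents in regression, such as Lim and Yu (2016).

### 4.2 The Exact Minimax Constant

**Theorem 4.1 (Minimax optimality of criterion selection).** *Suppose Assumptions 1 and 2 hold, $N\to\infty$, and $N\log N=o(T)$. Suppose also that one of the following holds:*

*(i) $N^4/T\to\infty$;*

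*(ii) $\mathcal E(P)$ lies in an affine subspace of dimension $k$ with $k\log T=o(N)$.*

*Then*
$$\lim_{B\to\infty}\limsup_{T\to\infty}\left|\frac{\mathcal R_B^*}{V_*}-1\right|=0 .$$
*Moreover, for every $B$ and $J$,*
$$\limsup_{T\to\infty}\frac{\mathcal R_B(\widehat w^{(J)})}{V_*}\le1+\omega(1/J),$$
*where $\omega$ does not depend on $B$.*

Case (i) places no restriction on how much the criteria disagree. Case (ii) includes elliptical returns, for which $k=0$, and models in which few funds span the efficient set. It also includes a singleton $\mathcal M$, and so gives the optimality of ordinary empirical CVaR minimization in growing dimension.

The theorem gives one way to balance preferences against precision outside the elliptical model. Preferences determine $\mathcal M$, and the least noisy criterion in $\mathcal M$ is then used. Averaging, shrinkage, and nonconvex estimation cannot improve the resulting local minimax constant.

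### 4.3 Sharpness of the Dimension Threshold

**Theorem 4.2.** *Let $\mathcal M=\mathscr P(\mathcal A)$, $N\to\infty$, and $N^4/T\to0$. There is a sequence of problems, satisfying Assumptions 1 and 2 for all large $T$, such that $\mathcal R_B^*/V_*\to0$ for every $B$.*

In these problems, almost all of the sampling error of one empirical spectral-risk portfolio can be reproduced by a small change of spectral measure.

## 5. Elliptical Returns with a Fixed Number of Assets

Let $N$ and $P$ be fixed, with $\mathcal M=\mathscr P(\mathcal A)$ and
$$r=\mu+\lambda z,\qquad \mathbb E\lambda^2=1,\qquad \mathbb E[\lambda^p+1/\lambda]<\infty .$$
Here $z$ is standard normal and independent of $\lambda$, and $b,\mu$ are linearly independent. All criteria share a minimizer $w_*$. Put $\sigma_*=|w_*|$, let $m_*$ be the optimal measure of Zhou and Yuan, and write $I_*=I(m_*;c)$. In our coordinates their optimal covariance is
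$$\Sigma_*=\sigma_*^2(\gamma\gamma^\top+I_*\Pi),\qquad\text{so}\qquad V_*=\sigma_*^2\{|\gamma|^2+(N-2)I_*\}.$$

**Theorem 5.1.** *(a) In this setting,*
$$\sigma_*^2\{|\gamma|^2+(N-3)I_*\}\le\lim_{B\to\infty}\liminf_{T\to\infty}\mathcal R_B^*\le\lim_{B\to\infty}\limsup_{T\to\infty}\mathcal R_B(\widehat w_{m_*})\le V_* .$$
*If $m_*$ has support $\mathcal A$, both limits equal $V_*$.*

*(b) Suppose $\widehat w=w_*+\widehat Q\psi+o_p(T^{-1/2})$ under $P$, where $\psi$ is centered and square-integrable. Then*
$$\sup_B\limsup_{T\to\infty}\mathcal R_B(\widehat w)<\infty\quad\Longrightarrow\quad\operatorname{Cov}_P(\psi)\succeq\Sigma_* .$$

The proof perturbs $P$ along the influence function of $m_*$. To first order, this moves every efficient portfolio in the same direction within $L$, and at least as far as it moves the $m_*$-optimal portfolio. The efficient set stays inside a segment, which accounts for the one lost degree of freedom.

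Part (b) turns the within-class optimum of Zhou and Yuan into an information bound. An asymptotically linear estimator can have smaller variance at the elliptical law. It then misses the entire efficient set by arbitrarily many standard errors under some contiguous alternatives.

## 6. Conclusion

Criterion selection has an optimality property that does not depend on a common estimand. If any portfolio that is optimal for an acceptable risk measure will do, minimizing the least noisy measure is asymptotically minimax among all procedures. The minimax risk is $V_*/T$ at every regular distribution when $T^{1/4}\ll N\ll T/\log T$, and this formula can fail below that range.

We have kept the endpoint restriction $u>0$, independent observations, and equality constraints. The regime in which $N$ is proportional to $T$ is not covered. For fixed $N$, we have not determined the exact constant in Theorem 5.1(a) when $m_*$ lacks full support.

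## Appendix A. Proofs for Section 2

### A.1 An Auxiliary Lemma

**Lemma A.1.** *Under Assumption 1, minimizers $w_m$ exist, and $|w_m|+|q_\alpha(w_m)|\le C$ for all $m$ and all $\alpha\in\mathcal A$.*

*Proof.* Let $\bar q_v(w)$ be the quantile function of $-w^\top(r-\mu)$. On the feasible set, $\rho_m(w)=-\mu_0+\bar\rho_m(w)$, where
$$\bar\rho_m(w)=\int_0^1\varphi_m(v)\bar q_v(w)\,dv\le|w|/u .$$
The function $\alpha\mapsto\int_\alpha^1\bar q_v(w)\,dv$ is concave and vanishes at $0$ and $1$. Its maximum is $P|w^\top(r-\mu)|/2$, which is at least $|w|/C$ by Hölder's inequality and the bound on the $p$th moment. Hence $\bar\rho_m(w)\ge|w|/C$. A feasible point of bounded norm exists, so minimizers exist and are bounded. Chebyshev's inequality bounds the quantiles. ∎

### A.2 Proof of Proposition 2.1

The eigenvalues of $\operatorname{Cov}(r)$ are bounded above and below, so standardization changes only constants. By Lemma A.1, it suffices to check Assumption 2 on
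$$\mathcal K=\{(w,x):\ |w|+|x|\le C,\ b^\top w\ge1/2\}.$$
Let $G(a)=\mathbb E(a+\lambda z_1)_+$ and $A=(-w^\top M-x)/|w|$. Then $\Gamma=|w|\,\mathbb EG(A)$. Its second derivative in the direction $(\theta,y)$ is
$$\frac1{|w|}\mathbb E\Big[G''(A)\Big(\theta^\top M+y+A\frac{w^\top\theta}{|w|}\Big)^2\Big]+\frac{|\theta_\perp|^2}{|w|}\,\mathbb E[G(A)-AG'(A)],$$
where $\theta_\perp$ is the component of $\theta$ orthogonal to $w$.

With $\phi$ the normal density, $G''(a)=\mathbb E[\phi(a/\lambda)/\lambda]$ and $G(a)-aG'(a)=\mathbb E[\lambda\phi(a/\lambda)]$. Both are positive. The latter function and $a^jG''(a)$, $j=0,1,2$, are continuous and vanish at infinity. Also $A$ is Lipschitz in $(w,x)$ as an element of $L^2$. Hölder's inequality now gives the upper bound and the modulus of continuity.

Since $A$ is uniformly tight, $\mathbb EG''(A)$ and $\mathbb E[G(A)-AG'(A)]$ are bounded below. For $\theta\in L$ we have $|\theta_\perp|\ge|\theta|/C$, because $b^\top\theta=0$ and $b^\top w\ge1/2$. The quadratic form is therefore at least $|\theta|^2/C$ on $L\times\mathbb R$, and at least $y^2/C$ when $\theta=0$. The triangle inequality for its square root gives the lower bound $(|\theta|^2+y^2)/C$. ∎

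## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 3.1

*Local regularity.* Assumption 2 and (1) give the following facts on a ball of fixed radius around any $w_m$.

- The quantile $q_\alpha(w)$ and the gradient $\nabla\rho_\alpha(w)$ are bounded and Lipschitz in $(\alpha,w)$.
- The vector $\beta_\alpha(w)$ and the Hessian $\nabla^2\rho_\alpha(w)$ are bounded and equicontinuous in $(\alpha,w)$.
- The Hessian is bounded below on $L$.

Since $\Gamma_{xx}$ is the density of the loss, we also have
$$P(|-w^\top r-q_\alpha(w)|\le\delta)\le C\delta .\tag{3}$$

*The minimizers.* Local curvature and convexity give $\bar\rho_m(w)-\bar\rho_m(w_m)\ge|w-w_m|^2/C$ for bounded feasible $w$. In particular, $w_m$ is unique. The $L^2$ distance between quantile functions is the Wasserstein distance, so $\|\bar q(w)-\bar q(w')\|_{L^2}\le|w-w'|$. Thus $\bar\rho_m-\bar\rho_{m'}$ is Lipschitz with constant $\mathsf d(m,m')$. As $w_{m'}$ minimizes $\bar\rho_{m'}$,
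$$|w_{m'}-w_m|^2/C\le\bar\rho_m(w_{m'})-\bar\rho_m(w_m)\le\mathsf d(m,m')\,|w_{m'}-w_m| .$$

*The influence functions.* The bound on $\|\psi_m\|_p$ follows from (2). By (3), the indicators $\mathbf 1\{-w^\top r>q_\alpha(w)\}$ at nearby values of $(\alpha,w)$ differ with uniformly small probability. By Hölder's inequality, the integrand in $S_m$ is therefore equicontinuous in $(\alpha,w)$ for the norm $\|\cdot\|_2$.

If $\alpha\mapsto F_\alpha$ is bounded and equicontinuous with values in a normed space, then $\|\int F\,d(m-m')\|\le\omega(\mathsf d(m,m'))$. To see this, apply the Arzelà–Ascoli theorem to its images under linear functionals of norm one. It follows that $H_m$, $H_m^+$, $\eta_m$, $S_m$ and $\psi_m$ are equicontinuous in $m$.

*The trace.* Only the lower bound remains. Let $X=-w_m^\top r$, with distribution function $F$, and put $\tilde r=(r,1)$. Then
$$\psi_m=\{\varphi_m(F(X))-\eta_m\}H_m^+r+\text{a function of }X .$$
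Integrating against smooth test functions of $x$ shows that $\nabla^2\Gamma(w_m,x)=F'(x)\,\mathbb E[\tilde r\tilde r^\top\mid X=x]$ for almost every $x$ in the range covered by Assumption 2. Hence $F'(x)\operatorname{Cov}(\Pi r\mid X=x)\succeq\Pi/C$ there.

This range contains an interval of length $1/C$ below $q_u$, where $\varphi_m(F(x))=0$. It contains another above $q_{1-u}$, where $\varphi_m(F(x))$ is a constant of at least one. On one of them, $|\varphi_m(F(x))-\eta_m|\ge1/2$. Thus $\Sigma_m\succeq\mathbb E\operatorname{Cov}(\psi_m\mid X)\succeq(H_m^+)^2/C$, whose trace is at least $(N-2)/C$. ∎

### B.2 Proof of Theorem 3.2

For $v=(\theta,x)\in\mathbb R^{N+1}$, define
$$R_\alpha(v)=(Y_\alpha-v^\top\tilde r)_+-(Y_\alpha)_++v^\top\tilde r\,\mathbf 1\{Y_\alpha>0\}.$$
This is a 1-Lipschitz function of $v^\top\tilde r$, and
$$0\le R_\alpha(v)\le(|v^\top\tilde r|-|Y_\alpha|)_+ .\tag{4}$$

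**A deterministic expansion.** Let $Q'$ be a probability measure and put $\Delta=Q'-P$. Suppose that
$$\sup_{\text{half-spaces }\mathcal H}|\Delta(\mathcal H)|+|\Delta r|+|\Delta S_m|=O(\varepsilon),\tag{5}$$
$$\int\sup_{|v|\le D\varepsilon}|\Delta R_\alpha(v)|\,dm(\alpha)=o(\varepsilon^2)\quad\text{for every fixed }D.\tag{6}$$
We claim that $w_m(Q')=w_m+\Delta\psi_m+o(\varepsilon)$.

Take $|\theta|\le D\varepsilon$. By (5) and $\Gamma_{xx}\ge1/C$, the $\alpha$-quantiles of $-(w_m+\theta)^\top r$ under $Q'$ lie within $D'\varepsilon$ of $q_\alpha(w_m)$, where $D'$ does not depend on $\alpha$. The variational formula for CVaR may therefore be restricted to thresholds $q_\alpha(w_m)+x$ with $|x|\le D'\varepsilon$.

Put $\delta_\alpha=\Delta\mathbf 1\{Y_\alpha>0\}$, and recall that $\Gamma_x=-(1-\alpha)$. Up to a term free of $v$, the variational objective multiplied by $1-\alpha$ equals
$$\theta^\top\Gamma_w-\theta^\top\Delta[r\mathbf 1\{Y_\alpha>0\}]-x\delta_\alpha+\tfrac12v^\top\nabla^2\Gamma\,v+\Delta R_\alpha(v)+o(\varepsilon^2).$$
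The quadratic part is minimized at $x=(\delta_\alpha-\Gamma_{xw}\theta)/\Gamma_{xx}$, which is in the permitted range if $D'$ is large. Substitute this value, integrate over $m$, and use (1) and (6). Uniformly over $|\theta|\le D\varepsilon$,
$$\rho_m(w_m+\theta,Q')=\text{const}+\theta^\top\{\nabla\rho_m(w_m)-\eta_m\Delta r\}+\theta^\top\Delta S_m+\tfrac12\theta^\top H_m\theta+o(\varepsilon^2).$$

Feasibility under $Q'$ means
$$b^\top\theta=0,\qquad(\mu+\Delta r)^\top\theta=-w_m^\top\Delta r .$$
On this affine space, the term with braces is constant, by the definition of $\eta_m$. The remaining quadratic is uniformly strongly convex there, since $|\Delta r|\to0$. Replacing $\mu+\Delta r$ by $\mu$ changes its Karush–Kuhn–Tucker matrix by $O(\varepsilon)$. Its minimizer is consequently
$$-H_m^+\Delta S_m-(I-H_m^+H_m)\gamma\,w_m^\top\Delta r+O(\varepsilon^2)=\Delta\psi_m+O(\varepsilon^2).$$
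Choose $D$ so that this point has norm at most $(D-1)\varepsilon$. For fixed $\delta\in(0,1)$ and large $T$, the true objective is larger on the feasible sphere of radius $\delta\varepsilon$ around this point than at its center. By convexity, minimizers exist and all lie inside the sphere. This proves the claim.

**Part (a).** For $Q\in\mathcal N_B$, the Cauchy–Schwarz inequality gives $|(Q-P)f|\le\sqrt B\,\varepsilon\|f\|_2$. This proves (5). For $|v|\le D\varepsilon$, (3) and Markov's inequality give $P(|Y_\alpha|\le|v^\top\tilde r|)\le C\sqrt\varepsilon$. By (4) and Hölder's inequality, $\|R_\alpha(v)\|_2=o(\varepsilon)$ uniformly. This proves (6).

**Part (b).** It remains to verify (5) and (6) in probability for $\widehat Q-Q$. Half-spaces have VC dimension $N+1$, so their expected maximal discrepancy is at most $C\varepsilon$. The other terms in (5) have second moments at most $C\varepsilon^2$.

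For (6), fix $\delta\in(0,1)$ and let $E=\{|Y_\alpha|\le\delta\}\cup\{|\tilde r|^2>N/\delta\}$. Then $Q(E)\le C\delta+o(1)$ and $Q|\tilde r|^p\le CN^{p/2}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$\mathbb E\sup_{|v|\le D\varepsilon}\big|(\widehat Q-Q)[R_\alpha(v)\mathbf 1_E]\big|\le4D\varepsilon\sqrt{Q[|\tilde r|^2\mathbf 1_E]/T}\le C\varepsilon^2(\delta+o(1))^{1/2-1/p}.$$

On the complement, put $\xi=\tilde r\mathbf 1_{E^c}$ and write $v=D\varepsilon v_0$ with $|v_0|\le1$. For any fixed $K$ and large $T$, (4) implies
$$R_\alpha(v)\mathbf 1_{E^c}\le\frac{((v^\top\xi)^2-\delta^2)_+}{\delta}\le\frac{D^2\varepsilon^2}{\delta}\Big\{(v_0^\top\xi)^2-(v_0^\top\xi)^2\wedge K^2\Big\}.$$
The $Q$-mean of the expression in braces is at most $CK^{2-p}$. Its empirical mean differs from its $Q$-mean by $o(1)$ in expected supremum over $v_0$. Indeed, contraction bounds the deviation of the truncated square by $CK\varepsilon$. For the full square, since $|\xi|^2\le N/\delta$, the matrix Bernstein inequality (Tropp, 2015, Theorem 6.1.1) gives
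$$\mathbb E\|(\widehat Q-Q)\xi\xi^\top\|_{\rm op}\le C\Big(\sqrt{\tfrac{N\log N}{\delta T}}+\tfrac{N\log N}{\delta T}\Big)\to0 .$$

Altogether, uniformly in $\alpha$, $m$ and $Q$,
$$\varepsilon^{-2}\,\mathbb E\sup_{|v|\le D\varepsilon}|(\widehat Q-Q)R_\alpha(v)|\le C\delta^{1/2-1/p}+CK^{2-p}/\delta+o(1).$$
Let $T\to\infty$, then $K\to\infty$, then $\delta\downarrow0$. Fubini's theorem and Markov's inequality give (6) in probability. ∎

### B.3 A Gaussian Approximation to the Posterior

Let $s$ be a centered function with values in a Euclidean space of dimension at most $CN$. Suppose $\|s\|_p\le C$, and put $\Omega=\operatorname{Cov}_P(s)$. With $g(x)=1+\tfrac12\sin2x$, define
$$\frac{dQ_t}{dP}=\ell_t=\frac{g(t^\top s)}{Pg(t^\top s)} .$$
Fix $\tau>0$. Under the joint law $\mathbb P$, draw $t\sim\mathsf N(0,\tau^2I/T)$ and then draw $T$ observations from $Q_t$. Put
$$\Lambda=(\Omega+\tau^{-2}I)^{-1},\qquad\widehat t=\Lambda\,\widehat Qs .$$
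Let $\mathbb P'$ have the same marginal law for the data, with $t\sim\mathsf N(\widehat t,\Lambda/T)$ conditionally on them.

**Lemma B.1.** *We have $\ell_t\le3$ and $\|\ell_t-1-t^\top s\|_2\le C|t|^{p/2}$. Moreover,*
$$\operatorname{KL}(\mathbb P\|\mathbb P')\le CN\varepsilon^{p-2},$$
*where $C$ may depend on $\tau$.*

*Proof.* The first two statements follow from $1/2\le g\le3/2$, the bound $|g(x)-1-x|\le C|x|^{p/2}$, and $Ps=0$.

For a Gaussian law $\pi'$ with covariance $S$, the inequality of Gross (1975) states that
$$\operatorname{KL}(\pi\|\pi')\le\tfrac12\,\mathbb E_\pi\big|S^{1/2}\nabla\log(d\pi/d\pi')\big|^2 .$$
Apply it to the two conditional laws of $t$. Here $S=\Lambda/T\preceq\tau^2I/T$, and the gradient is
$$\sum_{i=1}^T\{\nabla\log\ell_t(r_i)-s(r_i)+\Omega t\}.$$
Given $t$, the summands are independent. The score has mean zero, so their mean is
$$\Omega t-Q_ts=-P[s(\ell_t-1-t^\top s)],$$
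which has norm at most $C|t|^{p/2}$.

Up to a constant vector, each summand is $\{(g'/g)(t^\top s)-1\}s$. Since $|(g'/g)(x)-1|^2\le C|x|^{p-2}$, its total variance is at most
$$C\,P\big[|t^\top s|^{p-2}|s|^2\big]\le CN|t|^{p-2}.$$
Averaging over the data and $t$ gives
$$\operatorname{KL}(\mathbb P\|\mathbb P')\le C\,\mathbb E\big[T|t|^p+N|t|^{p-2}\big]\le CN\varepsilon^{p-2}.\qquad∎$$

### B.4 Proof of Theorem 3.3

**The prior.** Fix $\delta\in(0,1)$. Choose a $\delta$-net $\psi_{m_1},\dots,\psi_{m_K}$ in $\|\cdot\|_2$, with $K$ bounded. Stack these functions into $s\in\mathbb R^{KN}$, and use the construction of Section B.3 with $\tau=1/\delta$.

With probability tending to one, $|t|\le D\varepsilon$ for a constant $D$ depending on $\delta$. On this event $Q_t\in\mathcal Q_B$ for a fixed $B$. Writing $A_m=P[\psi_ms^\top]$, Lemma B.1 gives, uniformly in $m$,
$$Q_t\psi_m=A_mt+o(\varepsilon).$$

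**Posterior uncertainty about each target.** Since $\operatorname{Cov}(\Lambda^{1/2}s)\preceq I$, every centered $f$ satisfies $\|P[fs^\top]\Lambda^{1/2}\|_{\rm op}\le\|f\|_2$. The matrix $A_{m_j}$ is the $j$th block row of $\Omega$, and $\Omega\Lambda\Omega\succeq\Omega-\delta^2I$. Therefore
$$\|A_{m_j}\Lambda^{1/2}\|_F^2\ge V_*-\delta^2N .$$
Each $A_m\Lambda^{1/2}$ has $N$ rows and is within $\delta$ of one of these matrices in operator norm. Hence, for every $m$,
$$\|A_m\Lambda^{1/2}\|_{\rm op}\le C,\qquad\|A_m\Lambda^{1/2}\|_F\ge\sqrt{V_*}-2\delta\sqrt N .\tag{7}$$

**Reduction to finitely many targets.** By (i), a subfamily $\mathcal G\subset\{A_m\}$ of bounded size approximates every $A_m$ within $\delta/D$ in operator norm. By (iii), $\{w_m\}$ has a $\delta\varepsilon$-net $\mathcal X$ of size $e^{o(N)}$. By (ii), for $|t|\le D\varepsilon$ and large $T$,
$$\operatorname{dist}(\widehat w,\mathcal E(Q_t))\ge\min_{x\in\mathcal X,\,A\in\mathcal G}|\widehat w-x-At|-3\delta\varepsilon .\tag{8}$$

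Let $E$ be the event that $\sqrt T$ times the minimum in (8) is at most $\sqrt{V_*}-3\delta\sqrt N$. Under $\mathbb P'$, conditionally on the data, $\sqrt T(\widehat w-x-At)$ is a translate of $A\Lambda^{1/2}Z$ with $Z$ standard normal. Translating a centered Gaussian cannot increase the probability of a centered ball (Anderson, 1955).

By (7), $|A\Lambda^{1/2}Z|$ is a $C$-Lipschitz function of $Z$, with mean at least $\sqrt{V_*}-2\delta\sqrt N-C$. Gaussian concentration and a union bound give
$$\mathbb P'(E)\le\exp\{o(N)-\delta^2N/C\}.$$

**Return to the true posterior.** The data-processing inequality and Lemma B.1 yield
$$\mathbb P(E)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb P')+\log2}{\log(1/\mathbb P'(E))}\longrightarrow0,$$
uniformly over estimators. Thus, with probability tending to one, $Q_t\in\mathcal Q_B$ and
$$\sqrt T\operatorname{dist}(\widehat w,\mathcal E(Q_t))\ge\sqrt{V_*}-6\delta\sqrt N .$$
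Since $V_*\le CN$, the square of the left side is at least $V_*-C\delta N$, where this $C$ does not depend on $\delta$. The supremum over $\mathcal Q_B$ is at least the prior average over that set. Rescaling $\delta$ completes the proof. ∎

### B.5 Proof of Proposition 3.4

We use the following case of Carl (1997). Suppose a subset of a Hilbert space lies in a ball of radius $C$ and has $\delta$-covering numbers at most $C/\delta$ for $\delta\le1$. Then its convex hull has logarithmic covering numbers at most $C'\delta^{-2/3}$, with $C'$ depending only on $C$.

Partition $\mathcal M$ into a bounded number of cells of small fixed diameter $\delta_0$. It suffices to cover $\mathcal E_0=\{w_m:m\in\mathcal M_0\}$ for one cell $\mathcal M_0$. Fix $m_0\in\mathcal M_0$. By Section B.1, for $m\in\mathcal M_0$ the Hessian of $\rho_m$ is within $\omega(\delta_0)$ of $H_{m_0}$ throughout the convex hull of $\mathcal E_0$.

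For $w\in\mathcal E_0$ we have $w-w_m\in L$, and $H_{m_0}^+\nabla\rho_m(w_m)=0$. Integrating the Hessian from $w_m$ to $w$ therefore gives, for small enough $\delta_0$,
$$\big|w-H_{m_0}^+\nabla\rho_m(w)-w_m\big|\le|w-w_m|/8 .\tag{9}$$

For fixed $w$, every $\nabla\rho_m(w)$ lies in the convex hull of the bounded Lipschitz curve $\alpha\mapsto\nabla\rho_\alpha(w)$. By Carl's theorem, the points $w-H_{m_0}^+\nabla\rho_m(w)$ can be covered by $\exp(C\delta^{-2/3})$ balls of radius $\delta/8$. By (9), the part of $\mathcal E_0$ within distance $\delta$ of $w$ is covered by that many balls of radius $\delta/4$. It is then covered by that many balls of radius $\delta/2$ centered in $\mathcal E_0$.

Iterating over dyadic scales gives
$$\log\mathsf{Cover}(\mathcal E_0,\delta)\le C\sum_{j\ge0}(2^j\delta)^{-2/3}\le C\delta^{-2/3}.\qquad∎$$

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.1

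**Lower bound.** Conditions (i) and (ii) of Theorem 3.3 follow from Proposition 3.1 and Theorem 3.2(a), since $\mathcal Q_B\subset\mathcal N_B$ for large $B$. If $N^4/T\to\infty$, condition (iii) follows from Proposition 3.4. In the other case, $\mathcal E(P)$ is a bounded subset of a $k$-dimensional affine space, so the relevant entropy is $O(k\log T)=o(N)$.

The truncation level $BN$ exceeds $V_*$ for large $B$, and $V_*\ge N/C$. Hence $\lim_B\liminf_T\mathcal R_B^*/V_*\ge1$.

**Upper bound.** Take any sequence $Q\in\mathcal N_B$ and any $m\in\mathcal M_J$. Put $y_i=\psi_m(r_i)-Q\psi_m$. Then
$$T|(\widehat Q-Q)\psi_m|^2=\frac1T\sum_i|y_i|^2+\frac1T\sum_{i\ne j}y_i^\top y_j .$$
By (2), the projections of $\psi_m$ have bounded $p$th moments under both $P$ and $Q$. Also $Q-P\to0$ in total variation. Uniform integrability and the law of large numbers show that the first sum is $\operatorname{tr}\Sigma_m+o_p(N)$. The second has mean zero and variance at most $2\|\operatorname{Cov}_Q(\psi_m)\|_F^2\le CN$. By Theorem 3.2,
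$$T|\widehat w_m-w_m(Q)|^2=\operatorname{tr}\Sigma_m+o_p(N).\tag{10}$$

The same calculation on blocks of size $n=\lfloor T/3\rfloor$ gives $(n/2)|D_m|^2=\operatorname{tr}\Sigma_m+o_p(N)$. Uniform integrability also gives $\|\operatorname{Cov}_Q(r)-I\|_{\rm op}\to0$. Conditionally on the first two blocks, the sample variance in Step 3 is therefore $|D_m|^2(1+o_p(1))$.

Since $\mathcal M_J$ is finite, Proposition 3.1 yields
$$\operatorname{tr}\Sigma_{\widehat m}\le\min_{m\in\mathcal M_J}\operatorname{tr}\Sigma_m+o_p(N)\le V_*+\omega(1/J)N+o_p(N).$$
Equation (10) holds simultaneously on $\mathcal M_J$, and $w_{\widehat m}(Q)\in\mathcal E(Q)$. The truncated loss divided by $N$ is bounded, so we may take expectations. This proves the second assertion. Letting $J\to\infty$ completes the first. ∎

### C.2 Proof of Theorem 4.2

**Construction.** Put $d=N-2$ and $\nu=(N^4/T)^{1/4}\to0$. Fix a smooth function $h$, supported in $(0,1)$, with $\int h=\int vh(v)\,dv=0$ and $\int h^2=1$. Divide $\mathcal A$ into $d$ intervals of length $l=(1-2u)/d$. Let $h_j$ be $h$ with its argument rescaled to the $j$th interval, and set $\xi=\nu(h_1,\dots,h_d)$. The supports are disjoint, so $|\xi|\le C\nu$.

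With independent standard normal $Z_1,Z_2\in\mathbb R$ and $z\in\mathbb R^d$, define
$$U=\Phi(-Z_1),\qquad r=(Z_1,\ 1+Z_2,\ z+\xi(U)),$$
where $\Phi$ is the normal distribution function. Take $b=e_1$ and $\mu_0=0$. Then $\mu=e_2$, and $L$ consists of the last $d$ coordinates. The covariance is $I+O(\nu)$ in operator norm. Standardization thus changes norms by a factor $1+o(1)$, and we keep the present coordinates. Assumption 1 is immediate.

**Verification of Assumption 2.** Relative to $P_0=\mathsf N(\mu,I)$, the law $P$ has density
$$f=\exp\{\xi(U)^\top\Pi r-|\xi(U)|^2/2\}.$$
Take $(w,x)$ in the set $\mathcal K$ of Section A.2. Under $P_0$, the component of $\Pi r$ orthogonal to $\Pi w$ is independent of $U$, of $w^\top r$, and of the component along $\Pi w$. Given $-w^\top r=x$, the latter component is a scalar Gaussian with bounded mean and variance. Hence
$$\mathbb E_{P_0}[(f-1)^2\mid-w^\top r=x]\le C\nu^2 .$$

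For these smooth densities with Gaussian tails, $\nabla^2\Gamma$ is continuous and equals the density of $-w^\top r$ at $x$ times $\mathbb E[\tilde r\tilde r^\top\mid-w^\top r=x]$. By Cauchy–Schwarz, it is within $C\nu$ of its Gaussian counterpart, uniformly on $\mathcal K$. The Gaussian Hessian satisfies the required bounds by Section A.2. Because $\nu\to0$ and each Hessian is continuous on the compact set $\mathcal K$, the sequence has a common modulus of continuity.

**The efficient set contains a large cube, to first order.** Let $m_0$ have spectral density $\varphi_0$ proportional to $(\min\{v,1-u\}-u)_+$. For $\zeta\in L$, put
$$\varphi_\zeta=\varphi_0+\frac1{\nu l}\sum_j\zeta_jh_j .$$
This function integrates to one. It is nondecreasing whenever $\max_j|\zeta_j|\le\nu/(CN^2)$, that is, whenever
$$\max_j|\zeta_j|\le\frac1{C\nu\sqrt T}.\tag{11}$$
It then defines a measure $m_\zeta\in\mathscr P(\mathcal A)$ with $\mathsf d(m_\zeta,m_0)\le C/N$.

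At $w=e_1$ the loss has rank $U$. The function $\varphi_0$ is linear on $\mathcal A$ and hence orthogonal to each $h_j$. Therefore
$$\Pi\nabla\rho_{m_\zeta}(e_1)=-\mathbb E[\varphi_\zeta(U)\xi(U)]=-\zeta .$$
In particular, $w_{m_0}=e_1$. By Section B.1, the Hessian of $\rho_{m_\zeta}$ is $H_{m_0}+o(1)$ between $e_1$ and $w_{m_\zeta}$. Thus $w_{m_\zeta}=e_1+H_{m_0}^+\zeta+o(|\zeta|)$. Also $\|\psi_{m_\zeta}-\psi_{m_0}\|_2\to0$. Theorem 3.2(a) now gives
$$w_{m_\zeta}(Q)=e_1+Q\psi_{m_0}+H_{m_0}^+\zeta+o(\varepsilon+|\zeta|),\tag{12}$$
uniformly over $Q\in\mathcal N_B$ and $\zeta$ satisfying (11).

**The cube absorbs the sampling error.** Let $\widehat\zeta=-\Pi(\widehat Q-Q)S_{m_0}$. The second term of (2) contributes only $O_p(T^{-1/2})=o_p(\varepsilon)$ to $(\widehat Q-Q)\psi_{m_0}$. By Theorem 3.2(b),
$$\widehat w_{m_0}=e_1+Q\psi_{m_0}+H_{m_0}^+\widehat\zeta+o_p(\varepsilon).$$
Rosenthal's inequality gives $\mathbb E|\sqrt T\,\widehat\zeta_j|^p\le C$. Clipping each coordinate at the level in (11) therefore produces a vector $\zeta$ with
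$$\mathbb E|\widehat\zeta-\zeta|^2\le C\nu^{p-2}\varepsilon^2=o(\varepsilon^2).$$
Comparison with (12) shows that $\operatorname{dist}(\widehat w_{m_0},\mathcal E(Q))=o_p(\varepsilon)$, uniformly on $\mathcal N_B$. Hence $\mathcal R_B^*=o(N)$, whereas $V_*\ge N/C$. ∎

## Appendix D. Proof of Theorem 5.1

Assumptions 1 and 2 hold by Proposition 2.1. The upper bound in (a) follows from Theorem 3.2, because $T\,\mathbb E_Q|(\widehat Q-Q)\psi_{m_*}|^2\to V_*$ uniformly on $\mathcal N_B$.

**A least favorable submodel.** Let $X=-w_*^\top(r-\mu)/\sigma_*$, with distribution function $F$. Put $a_\alpha=\operatorname{CVaR}_\alpha(X)>0$ and $a_m=\int a_\alpha\,dm$. Here $\rho_m(w)=-w^\top\mu+a_m|w|$, and both $w_*$ and $\beta_\alpha$ lie in $L^\perp$. Thus $H_m^+=(\sigma_*/a_m)\Pi$, and (2) becomes
$$\psi_m=\sigma_*\{f_m\,\Pi r+\gamma X\},\qquad f_m=\frac{\varphi_m(F(X))-\eta_m}{a_m}.$$
The vector $\Pi z$ is independent of $(\lambda,X)$, so $I(m;c)=\mathbb E[\lambda^2f_m^2]$.

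Both $a_m$ and $a_mf_m$ are linear in $m$. Hence $f_m=\int f_\alpha a_\alpha\,dm/a_m$, and the set $\{f_m\}$ is convex. Since $f_{m_*}$ is its element of least norm, the projection inequality gives
$$1\le\kappa_m:=\frac{\mathbb E[\lambda^2f_mf_{m_*}]}{I_*}\le\bar\kappa,\qquad\bar\kappa:=\sup_m\kappa_m<\infty .$$
A related projection underlies the optimal convex loss of Feng et al. (2024). The function $\alpha\mapsto\kappa_\alpha$ is continuous, and its average under $a_\alpha\,dm_*/a_{m_*}$ is one. So $\bar\kappa=1$ if $m_*$ has support $\mathcal A$.

Apply Section B.3 to
$$s=\big(f_{m_*}\Pi r/\sqrt{I_*},\ X\big)\in L\times\mathbb R,$$
whose covariance is the identity. Write $t=h/\sqrt T$, with $h=(h_1,h_2)$. By Theorem 3.2(a), uniformly over bounded $h$, every point of $\sqrt T(\mathcal E(Q_t)-w_*)$ is within $o(1)$ of
$$\mathcal C(h)=\big\{\sigma_*(\kappa\sqrt{I_*}\,h_1+\gamma h_2):\ 1\le\kappa\le\bar\kappa\big\}.\tag{13}$$

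**Part (a).** Since $N$ is fixed, Lemma B.1 and Pinsker's inequality show that $\mathbb P-\mathbb P'\to0$ in total variation. Any bounded set of $h$ gives laws in $\mathcal N_B$ once $B$ is large. For every $\tau$ and $K$, it follows that
$$\lim_B\liminf_T\mathcal R_B^*\ge\liminf_T\inf_{\widehat w}\mathbb E_{\mathbb P'}\big[\operatorname{dist}^2(\sqrt T(\widehat w-w_*),\mathcal C(h))\wedge K\big].$$

Under $\mathbb P'$ we have $h=\widehat h+\upsilon Z$. Here $\widehat h$ is a function of the data, $Z=(Z_1,Z_2)$ is an independent standard normal vector, and $\upsilon^2=(1+\tau^{-2})^{-1}$. Write the components of $\sqrt T(\widehat w-w_*)$ in $L$ and along $\gamma$ as $\sigma_*\sqrt{I_*}\,\widehat y$ and $\sigma_*\gamma\widehat x$. The squared distance is at least
$$\sigma_*^2\{I_*W^2+|\gamma|^2(\widehat x-h_2)^2\},\qquad W=\min_{1\le\kappa\le\bar\kappa}|\widehat y-\kappa h_1| .$$

Let $\kappa^\circ$ attain this minimum, and let $\widehat\kappa\in[1,\bar\kappa]$ minimize $|\widehat y-\kappa\widehat h_1|$. Suppose $W\le D$ and $|Z|\le D$. Then both $|\widehat y-\kappa^\circ\widehat h_1|$ and $|\widehat y-\widehat\kappa\widehat h_1|$ are at most $(1+\bar\kappa)D$, so
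$$|\kappa^\circ-\widehat\kappa|\le2(1+\bar\kappa)D/|\widehat h_1| .$$
Let $\Pi'$ project onto the orthogonal complement of $\widehat h_1$ in $L$. On the same event,
$$W\ge|\Pi'(\widehat y-\kappa^\circ\upsilon Z_1)|\ge|\Pi'(\widehat y-\widehat\kappa\upsilon Z_1)|-\frac{2(1+\bar\kappa)D^2}{|\widehat h_1|}.$$

Conditionally on the data, $|\Pi'(\widehat y-\widehat\kappa\upsilon Z_1)|^2$ and $(\widehat x-h_2)^2$ are independent. By Anderson's inequality and $\widehat\kappa\ge1$, they stochastically dominate $\upsilon^2\chi^2_{N-3}$ and $\upsilon^2\chi^2_1$.

Let $T\to\infty$ and then $\tau\to\infty$. Then $\upsilon\to1$. Also $|\widehat h_1|\to\infty$ in probability, because $h_1\sim\mathsf N(0,\tau^2I)$ under $\mathbb P$. If $W>D$ and $D$ is large, the truncated loss already equals $K$. Letting $D\to\infty$ therefore gives the lower bound
$$\mathbb E\big[\{\sigma_*^2(I_*\chi^2_{N-3}+|\gamma|^2\chi_1^2)\}\wedge K\big].$$
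Now let $K\to\infty$. If $\bar\kappa=1$, no projection is needed, and the same argument applies with $\chi^2_{N-2}$.

**Part (b).** By Lemma B.1, the family $Q_t$ is differentiable in quadratic mean at zero, with score $s$. Put $A=P[\psi s^\top]$. Under $Q_{h/\sqrt T}$, Le Cam's third lemma gives
$$\sqrt T(\widehat w-w_*)\Rightarrow\mathsf N(Ah,\operatorname{Cov}_P(\psi)).$$
By (13), finite local risk implies that $\operatorname{dist}(Ah,\mathcal C(h))$ is bounded in $h$. This distance is positively homogeneous, so it vanishes identically.

It follows that $A(0,h_2)=\sigma_*\gamma h_2$ and $A(h_1,0)=\sigma_*\sqrt{I_*}\,\kappa(h_1)h_1$ with $\kappa(h_1)\ge1$. A linear map for which every vector is an eigenvector is scalar, so $\kappa$ is constant. Since $\operatorname{Cov}_P(s)=I$,
$$\operatorname{Cov}_P(\psi)\succeq AA^\top=\sigma_*^2(\gamma\gamma^\top+\kappa^2I_*\Pi)\succeq\Sigma_* .\qquad∎$$
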